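# Iterated multiplicative bias correction with logistic-type kernels removes boundary bias of every order

Claude

*Autonomous unpublished manuscript*

**Abstract**

Igarashi and Kakizawa (2018) found that the multiplicative bias correction of Jones et al. (1995) can fail at a boundary unless the kernel satisfies an integral equation. We show that repeating the correction overcomes this obstruction for the truncated logistic kernel and a class of similar analytic kernels. The support is a known compact set, in any dimension $d$, with a null boundary and a measure density condition. The logarithm of the density has Hölder smoothness $s$. For every $s>0$, a polynomial number $k$ of corrections and a suitable bandwidth give a bona fide density that attains the minimax mean integrated squared error (MISE) rate $n^{-2s/(2s+d)}$. Its uniform error, boundary included, is optimal up to logarithms. The variance inflation factor is determined and has order $(\log k)^d$. Conversely, for the logistic kernel on the cube and polynomially decreasing bandwidths, $n^{o(1)}$ corrections leave a MISE of at least $n^{-3/(d+3)-o(1)}$ at an analytic density. A hold-out choice of the tuning parameters is rate optimal for all $s$ simultaneously.

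**Keywords:** multiplicative bias correction; boundary bias problem; asymmetric kernel; boosting; minimax rate.

## 1. Introduction

Let $X_1,\dots,X_n$ be independent observations from a density $f$ with support $\mathcal S\subset\mathbb R^d$. An ordinary kernel density estimator (KDE) loses mass across the boundary of $\mathcal S$. An asymmetric KDE avoids this by using, at each location $x$, a probability density $K(\cdot;x,h)$ that lives on $\mathcal S$. The beta and gamma kernels of Chen (1999, 2000) are the standard examples, and each is designed for one particular support. A choice available on any support is to cut a fixed kernel $\varphi$ and renormalize it (Diggle (1985), Jones (1993)):

$$K(t;x,h)=\frac{\varphi((t-x)/h)}{\int_{\mathcal S}\varphi((u-x)/h)\,du},\qquad t,x\in\mathcal S.\tag{1}$$

The resulting KDE has a boundary bias of order $h$, however smooth $f$ may be.

### 1.1. One multiplicative correction

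Jones et al. (1995) multiply a pilot estimator by a kernel estimate of the ratio of $f$ to the pilot. We call this the JLN-type correction. Starting from $\widehat f_0\equiv1$, define

$$\widehat f_{j+1}(x)=\widehat f_j(x)\,\frac1n\sum_{i=1}^n\frac{K(X_i;x,h)}{\widehat f_j(X_i)},\qquad \widetilde f_k=\frac{\widehat f_k}{\int_{\mathcal S}\widehat f_k}.\tag{2}$$

Thus $\widehat f_1$ is the KDE and $\widehat f_2$ is the JLN-type estimator.

Hirukawa (2010) and Hirukawa and Sakudo (2014) applied this correction to asymmetric kernels. Igarashi and Kakizawa (2018) obtained the correct variance, including its inflation factor, and the MISE rate $n^{-8/(d+8)}$ on the cube for $d<8$.

They also identified an obstruction on the half-line (their Proposition 4 and footnote 9). Let $p_K(\cdot;\kappa)$ be the kernel in boundary coordinates, and let $\mathcal M(\kappa)$ be its mean minus $\kappa$. Unless $f'(0)=0$, the first order boundary bias is removed only if

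$$\mathcal M(\kappa)=\int\mathcal M(y)\,p_K(y;\kappa)\,dy.\tag{3}$$

Their successful kernels have a constant $\mathcal M$. The cut kernel (1) has no such property, since its mean is displaced near the boundary and nowhere else.

### 1.2. Repeated corrections

Di Marzio and Taylor (2004) connected the repetition of the JLN-type correction with boosting. Its additive counterpart is well studied in regression; see Bühlmann and Yu (2003), Di Marzio and Taylor (2008), Cornillon et al. (2008), and Park et al. (2009). Those procedures are linear, and their analysis rests on the operator $I-(I-K)^k$. Igarashi and Kakizawa (2020) constructed corrections of any fixed order for special kernels on intervals.

We are not aware of a published risk bound for the nonlinear recursion (2) with $k\to\infty$. The main difficulty is that its first steps create nonlinear errors of order $h^2$ near the boundary. These errors exceed the desired accuracy when $s$ is large, so they cannot be treated as remainders. One has to prove that later steps remove them.

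The minimax rate itself can be reached by other methods. Bertin et al. (2019) use boundary kernels on the cube. Bertin et al. (2023) and Bertin and Klutchnikoff (2026) develop a pointwise theory, based on local polynomials, on complicated domains, including some that we exclude. On the other hand, the uncorrected beta KDE is not minimax above smoothness two (Bertin and Klutchnikoff (2011)); see Ouimet (2026) for the gamma KDE. Our subject is the recursion (2), which uses one positive kernel and depends on the geometry of $\mathcal S$ only through normalizing integrals.

### 1.3. Overview of the paper

There are three contributions.

1. We linearize (2), uniformly up to the boundary, over polynomially many steps. After sufficiently many steps the remainder is smaller than the statistical error, whatever the smoothness (Theorem 2).
2. We deduce the minimax rate in every dimension, the variance inflation factor, and asymptotic normality at boundary points (Theorem 3). No equation such as (3) is required.
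3. We show, for the logistic kernel on the cube, that a polynomial number of steps is also necessary (Theorem 4).

Section 2 contains the assumptions and main results. Section 3 treats the logistic kernel and discusses the scope of the theory. Section 4 gives a data-driven version. The longer proofs are in the Appendix.

**Notation.** We write $|E|$ for Lebesgue measure and $B(x,r)$ for a closed ball. The norms $\|\cdot\|_2$ and $\|\cdot\|_\infty$ are taken over the support. Constants $c,C>0$ may change between occurrences and do not depend on $n,h,k,f$. The symbol $\Lambda$ stands for $(\log n)^C$, with the same convention. A quantity or a probability is *negligible* if it is $O(n^{-q})$ for every $q$. All statements are for large $n$, uniformly over the $h,k,f$ permitted below.

## 2. Iterated JLN-type bias correction

### 2.1. Assumptions

**A1.** $\mathcal S$ is a known nonempty compact set with $|\partial\mathcal S|=0$. For some $c_0>0$, we have $|\mathcal S\cap B(x,r)|\ge c_0r^d$ for all $x\in\mathcal S$ and $0<r\le1$.

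**A2.** $\varphi$ is an even, strictly positive density on $\mathbb R^d$, and $a(\omega)=\int e^{-i\omega\cdot x}\varphi(x)dx$ is strictly positive. Both functions extend holomorphically to a tube $\{x+iy:|y|<\rho\}$, on which

$$|\nabla\varphi(x+iy)|\le C\varphi(x),\qquad |\nabla a(\omega+iy)|\le Ca(\omega).$$

**A3.** $f$ belongs to $\mathcal F(s,M)$, the class of densities on $\mathcal S$ whose logarithm is the restriction of a function on $\mathbb R^d$ with $s$-Hölder norm at most $M$. This norm is the maximum of the suprema of the derivatives of orders $0,\dots,\lceil s\rceil-1$ and of the Hölder seminorms, with exponent $s-\lceil s\rceil+1$, of the highest of these derivatives.

**A4.** $n^{\delta-1/d}\le h\le n^{-\delta}$ and $1\le k\le n^{A'}$, where $\delta>0$ and $A'<\infty$ are arbitrary constants.

Assumption A3 keeps $f$ away from zero. It imposes no boundary condition on the derivatives of $f$.

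### 2.2. Main results

Let $Ku(x)=\int_{\mathcal S}K(t;x,h)u(t)dt$, and let $L_k(t;x)$ be the kernel of the operator $L_k=I-(I-K)^k$. Define

$$B_k=-(I-K)^k\log f,\qquad W_k(x)=\frac1n\sum_{i=1}^n\Big\{\frac{L_k(X_i;x)}{f(X_i)}-1\Big\},$$

$$v_k=\frac1{(2\pi)^d}\int\big[1-\{1-a(\omega)\}^k\big]^2d\omega .$$

Note that $E[W_k]=0$. Under A2, $e^{-C|\omega|}\le a(\omega)\le Ce^{-c|\omega|}$, so that $v_k\asymp(\log 2k)^d$.

#### 2.2.1. Bias and variance approximations

**Proposition 1.** *Suppose that A1–A4 hold.*

*(i) There is $A_1=A_1(s,d,\varphi)$ such that, for $k\ge n^{A_1}$,*

$$\|B_k\|_\infty\le\Lambda h^s,\qquad \|B_k\|_2\le C(h/\log k)^s .$$

*(ii) For every $k$,*

$$E\|fW_k\|_2^2=\{1+o(1)\}\frac{v_k}{nh^d},\qquad E\|W_k\|_\infty^2\le\frac{\Lambda}{nh^d},\qquad E\Big(\int_{\mathcal S} fW_k\Big)^2\le\frac Cn .$$

*(iii) Put $\sigma_k^2(x)=n^{-1}\int_{\mathcal S}L_k^2(t;x)dt$. For every $x\in\mathcal S$, we have $\sigma_k^2(x)\ge(\Lambda nh^d)^{-1}$, and $\sqrt{f(x)}\,W_k(x)/\sigma_k(x)$ converges in law to $N(0,1)$.*

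The next theorem transfers these linear statements to (2). Put $Y_k=B_k+W_k$, and define $\mathcal R_k$ by

$$\widetilde f_k-f=f\Big(Y_k-\int_{\mathcal S}fY_k\Big)+\mathcal R_k .\tag{4}$$

**Theorem 2.** *Suppose that A1–A4 hold. There is $A=A(s,d,\varphi)\ge A_1$ such that*

$$\big(E\|\mathcal R_k\|_\infty^2\big)^{1/2}\le n^{-c}\big\{h^s+(nh^d)^{-1/2}\big\}+\Lambda h^{2\min(s,1)}\,\mathbf 1\{k<n^A\}.$$

*Moreover, $\|\widetilde f_k-f\|_\infty\le1$ outside an event of negligible probability.*

#### 2.2.2. MISE and uniform error

**Theorem 3.** *Suppose that A1–A4 hold and that $k\ge n^A$. Put $V=v_k/(nh^d)$. Then:*

*(i)* $\big|MISE[\widetilde f_k]^{1/2}-V^{1/2}\big|\le C(h/\log k)^s+o(V^{1/2})$.

*(ii)* $E\|\widetilde f_k-f\|_\infty^2\le\Lambda\{h^{2s}+(nh^d)^{-1}\}$.

*(iii) If $nh^{2s+d}\le n^{-\delta}$, then at every $x\in\mathcal S$, boundary points included,*

$$\frac{\widetilde f_k(x)-f(x)}{\sqrt{f(x)}\,\sigma_k(x)}\longrightarrow N(0,1)\quad\text{in law}.$$

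*In particular, for $k=\lceil n^A\rceil$ and $h\asymp n^{-1/(2s+d)}\log k$,*

$$\sup_{f\in\mathcal F(s,M)}MISE[\widetilde f_k]\le Cn^{-2s/(2s+d)},\qquad \sup_{f\in\mathcal F(s,M)}E\|\widetilde f_k-f\|_\infty^2\le\Lambda n^{-2s/(2s+d)}.\tag{5}$$

**Proof.** Since $\log k\asymp\log n$, the remainder in Theorem 2 is smaller than $(h/\log k)^s+V^{1/2}$ by a power of $n$. By Proposition 1, $\int fW_k$ has root mean square $O(n^{-1/2})$. This is smaller than both $V^{1/2}$ and $\sigma_k(x)$ by a power of $n$.

Parts (i) and (ii) now follow from (4), Proposition 1 and Minkowski's inequality. Under the condition in (iii), $\|B_k\|_\infty=o(\sigma_k(x))$, and Proposition 1(iii) applies. Finally, the stated $h$ satisfies A4 for small $\delta$, and it makes both $(h/\log k)^{2s}$ and $V$ of order $n^{-2s/(2s+d)}$. □

By A1, $\mathcal S$ contains a ball. The classical lower bound, obtained by perturbing the uniform density inside that ball, therefore applies when $M>|\log|\mathcal S||$ (see Tsybakov (2009, Chapter 2)). Hence the first rate in (5) is minimax, and the second is minimax up to logarithms.

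**Remark 1.** The variance inflation factor is $v_k/v_1\asymp(\log 2k)^d$. Inserting the Gaussian transform in the formula for $v_k$ gives $v_2/v_1=4-4(2/3)^{d/2}+2^{-d/2}$, the factor of Igarashi and Kakizawa (2018). Theorem 3 shows that the growth of this factor costs nothing in the rate, because the bias decreases as if the bandwidth were $h/\log k$.

## 3. Special cases and discussion

### 3.1. Application to the logistic kernel

**Example 1 (kernels).** The product logistic kernel and its transform are

$$\varphi(x)=\prod_{j=1}^d\frac{e^{x_j}}{(1+e^{x_j})^2},\qquad a(\omega)=\prod_{j=1}^d\frac{\pi\omega_j}{\sinh\pi\omega_j}.$$

The logarithmic derivative of each factor is bounded in a strip, so A2 holds. Here $v_k\sim(\log k)^d/(\pi^{2d}d!)$ as $k\to\infty$. The product hyperbolic secant kernel also satisfies A2.

**Example 2 (supports).** Assumption A1 holds for convex bodies, for closures of bounded Lipschitz domains, for the closed Koch snowflake, and for finite unions of such sets. Corners, holes and inward cusps are allowed.

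The next result shows that the boundary obstruction survives any subpolynomial number of corrections.

**Theorem 4.** *Let $\mathcal S=[0,1]^d$, let $\varphi$ be the logistic kernel, and let $f(x)=e^{x_1}/(e-1)$. There is a constant $C_1$ such that, under A4 and for $k\le h^{-1/(2C_1)}$,*

$$MISE[\widetilde f_k]\ge c\big\{h^3k^{-C_1}+(nh^d)^{-1}\big\}.$$

*In particular, if $k=n^{o(1)}$, then $MISE[\widetilde f_k]\ge n^{-3/(d+3)-o(1)}$ for every bandwidth allowed by A4.*

This density belongs to $\mathcal F(s,M)$ for every $s$, provided that $M$ is large. Also, $2s/(2s+d)>3/(d+3)$ when $s>3/2$. Thus, in this example and within A4, a positive power of $n$ corrections is necessary for the minimax rate when $s>3/2$. By Theorem 3, a power of $n$ is sufficient.

### 3.2. Discussion

The proof of Theorem 2 uses three facts.

- Every increment $\log(\widehat f_{j+1}/\widehat f_j)$ is analytic at scale $h$, whatever the sample. This includes the nonlinear errors.
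- The operator $(I-K)^j$ annihilates analytic functions at a polynomial rate in $j$, without any boundary condition.
- The relative error obeys a bilinear recursion that is stable over polynomially many steps.

Together they show that each long block of corrections squares the nonlinear error. Finitely many blocks then suffice.

The results have definite limits. Assumption A2 excludes the Gaussian kernel, and the gamma and beta kernels are not of the form (1). We do not treat zeros of $f$, outward cusps or unknown supports. The exponent $A$ given by the proof is large and has not been optimized, and we make no claim about small samples.

## 4. Data-driven choice of $h$ and $k$

Use the first $n_1=\lfloor n/2\rfloor$ observations to compute $\widetilde f_k$ for all

$$h=2^{-i}\quad(1\le i\le\log_2n),\qquad k=n_1^j\quad(1\le j\le\lceil\log\log n\rceil).$$

Discard the candidates whose supremum exceeds $\log n$, and add the uniform density. Let $P_2$ be the empirical measure of the remaining observations. Let $\widetilde f$ be a candidate that minimizes $\|g\|_2^2-2P_2g$.

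**Corollary 5.** *Under A1 and A2, for every $s>0$ and $M<\infty$,*

$$\sup_{f\in\mathcal F(s,M)}MISE[\widetilde f]=O(n^{-2s/(2s+d)}).$$

**Proof.** For large $n$, the list contains an estimator $g_*$ that satisfies (5). By Theorem 2, it is discarded with negligible probability.

Condition on the first part of the sample, and let $P$ be the law with density $f$. Bernstein's inequality gives, for all retained candidates $g$ and outside an event of negligible probability,

$$|(P_2-P)(g-g_*)|\le C\{n^{-1/2}\log n\,\|g-g_*\|_2+n^{-1}\log^3n\}.$$

By the definition of $\widetilde f$,

$$\|\widetilde f-f\|_2^2\le\|g_*-f\|_2^2+2(P_2-P)(\widetilde f-g_*).$$

Hence $\|\widetilde f-f\|_2^2\le C\|g_*-f\|_2^2+Cn^{-1}\log^3n$. On the exceptional events the loss is $O(\log n)$. □

## Appendix

### A.1. Rescaling and preliminary lemmas

From now on, all coordinates are divided by $h$. Put

$$\Omega=\mathcal S/h,\qquad p(x)=f(hx),\qquad \theta=\log p,\qquad m=nh^d,\qquad \pi_n=\frac1m\sum_{i=1}^n\delta_{X_i/h}.$$

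The function $\theta$ is extended to $\mathbb R^d$ as in A3. Let $b=\varphi*\mathbf 1_\Omega$. By A1, $c\le b\le1$ within distance one of $\Omega$. The operator $K$ becomes $Ku=\varphi*(u\mathbf 1_\Omega)/b$. For $F_j(x)=\log\widehat f_j(hx)$, the recursion (2) reads

$$F_0=0,\qquad F_{j+1}=F_j+\log\{\varphi*(e^{-F_j}\pi_n)/b\}.\tag{A.1}$$

We write $L(x,y)$ for the rescaled kernel of $L_k$, where $y$ is the integration variable.

Let $\mathcal H=L^2(\Omega,b\,dx)$, whose norm is equivalent to that of $L^2(\Omega)$. If $\widehat u$ denotes the Fourier transform of $u\mathbf 1_\Omega$, then

$$\langle Ku,u\rangle_{\mathcal H}=(2\pi)^{-d}\int a|\widehat u|^2 .$$

Since $K$ is self-adjoint on $\mathcal H$ and Markov, $0\le K\le I$.

Decreasing $\rho\le1$ if necessary, A2 gives, for $|y|<\rho$,

$$|\varphi(x+iy)-\varphi(x)|\le\varphi(x)/4,\qquad |a(\omega+iy)-a(\omega)|\le a(\omega)/4.\tag{A.2}$$

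The functions $\log\varphi$ and $\log a$ are Lipschitz. Shifting contours shows that $\varphi$ and $a$ decay exponentially. Let $\mathcal T=\{z\in\mathbb C^d:|\operatorname{Im}z|<\rho\}$. By (A.2), $Ku$ extends holomorphically to $\mathcal T$, where $|Ku|\le C\|u\|_\infty$.

For any nonzero finite positive measure $w$ on $\Omega$, (A.2) also shows that $\log(\varphi*w/b)$ is holomorphic on $\mathcal T$, with gradient at most $C$. For real $x$ and $y,y'\in\Omega$, we have $\varphi(x-y)/\varphi(x-y')\le e^{C/h}$. Therefore this logarithm stays within $C/h$ of $\log\{w(\Omega)/|\Omega|\}$. It follows that, for every sample,

$$F_j\text{ is holomorphic on }\mathcal T,\qquad|\nabla F_j|\le Cj,\qquad \operatorname{osc}_{\mathcal T}F_j\le Cj/h.\tag{A.3}$$

We use two published results.

**(R)** Let $E\subset B(x,r)$ satisfy $|E|\ge cr^d$, and let $P$ be a polynomial of degree at most $N$. Then

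$$\sup_{z\in\mathbb C^d,\ |z-x|\le r}|P(z)|\le C_0^N\sup_E|P|,\qquad C_0=C_0(c,d)\ge2 .$$

This is the Remez inequality of Brudnyi and Ganzburg (1973), followed by the Bernstein–Walsh inequality.

**(C)** For a bounded operator $T$ on a complex Hilbert space and a polynomial $P$, the norm $\|P(T)\|$ is at most $1+\sqrt2$ times the supremum of $|P|$ over the numerical range of $T$ (Crouzeix and Palencia (2017)).

The first lemma is a form of propagation of smallness from measurable sets; compare Vessella (1999). Put $\|v\|_*=\sup_x\int_{\Omega\cap B(x,1)}|v|$.

**Lemma A.1.** *Let $v$ be holomorphic on the complex $\rho$-neighbourhood of $\Omega$. Suppose that $|v|\le n^Ct$ there and that $\|v\|_*\le t$. Then $|v|\le\Lambda t$ on the complex $\Lambda^{-1}$-neighbourhood of $\Omega$.*

**Proof.** Fix $x\in\Omega$, and let $M(r)=\sup_{|z-x|\le r}|v(z)|$. By A1 and Markov's inequality, $|v|\le Ctr^{-d}$ on a subset of $B(x,r)$ of measure at least $c_0r^d/2$.

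Let $R=C_0^2$ and $Rr<\rho$. The Taylor polynomial of degree $N$ at $x$ approximates $v$ within $M(Rr)R^{-N}$ on $|z-x|\le r$. By (R),

$$M(r)\le CC_0^N\{tr^{-d}+M(Rr)R^{-N}\}.$$

Choose the smallest $N\ge0$ with $M(Rr)R^{-N}\le tr^{-d}$. Then $y(r)=\max\{1,M(r)r^d/t\}$ satisfies

$$y(r)\le C\,y(Rr)^{1/2}.\tag{A.4}$$

Start from $y(\rho/2)\le n^C$ and apply (A.4) $\lceil\log_2\log n\rceil$ times. This gives $y(r)\le C$ at a radius $r\ge\Lambda^{-1}$. □

**Lemma A.2.** *For $0\le j\le n^{A'}$ and bounded $u$,*

$$\|(I-K)^ju\|_\infty\le\Lambda\|u\|_\infty,\qquad \|K(I-K)^ju\|_\infty\le\frac{\Lambda}{j+1}\|u\|_\infty .$$

*If $u$ vanishes on $B(x,R)$, then $|K(I-K)^ju(x)|\le Ce^{-cR}\|u\|_\infty$. The same statements hold with $\Omega=\mathbb R^d$.*

**Proof.** We use exponential conjugation, as in Combes and Thomas (1973). For a small real vector $\tau$, let $K_\tau=e^{\tau\cdot x}Ke^{-\tau\cdot x}$. For a unit vector $u\in\mathcal H$, put $t=\langle Ku,u\rangle_{\mathcal H}\in[0,1]$ and

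$$w=\langle K_\tau u,u\rangle_{\mathcal H}=(2\pi)^{-d}\int a(\omega+i\tau)|\widehat u(\omega)|^2d\omega .$$

By (A.2), $|w-t|\le t/4$. Hence $|1-w|\le1-3t/4$ and $|w|\le5t/4$. By (C),

$$\|K_\tau^r(I-K_\tau)^j\|_{\mathcal H}\le C(j+1)^{-r},\qquad r=0,1 .$$

Let $Q,Q'$ be unit cubes, and choose $\tau$ along the line joining them. We obtain

$$\|\mathbf 1_QK^r(I-K)^j\mathbf 1_{Q'}\|_{\mathcal H}\le C(j+1)^{-r}e^{-c\operatorname{dist}(Q,Q')}.\tag{A.5}$$

Put $v=(I-K)^ju$. Summing (A.5) over $Q'$ gives $\|v\|_*\le C\|u\|_\infty$ and $\|Kv\|_*\le C\|u\|_\infty/(j+1)$. By the decay of $\varphi$, we have $|Kv|\le C\|v\|_*$ on the complex $\rho$-neighbourhood of $\Omega$. Lemma A.1 now yields the second bound.

The first bound follows from $(I-K)^j=I-\sum_{i<j}K(I-K)^i$. The localization statement follows from (A.5) with $r=0$ and the decay of $\varphi$. Boundedness of $\Omega$ was not used. □

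**Lemma A.3.** *There is $\gamma=\gamma(\varphi)>0$ with the following property. If $v$ is holomorphic on $\mathcal T$ and $|v|\le U$ there, then*

$$\|(I-K)^jv\|_\infty\le\Lambda h^{-d}Uj^{-\gamma},\qquad 1\le j\le n^{A'}.$$

**Proof.** The function $bv$ is holomorphic on $\mathcal T$. Its $L^1$ norm on each horizontal plane is at most $CU|\Omega|\le CUh^{-d}$. Its Fourier transform over $\mathbb R^d$ is therefore bounded by $CUh^{-d}e^{-\rho|\omega|/2}$.

Since $a(\omega)\ge e^{-C|\omega|}$, there is $\gamma\in(0,1/2)$ with $e^{-\rho|\omega|/4}\le a(\omega)^\gamma$. The Parseval, Cauchy–Schwarz and Hölder inequalities give, for $g\in\mathcal H$,

$$|\langle v,g\rangle_{\mathcal H}|\le CUh^{-d}\Big(\int a^{2\gamma}|\widehat g|^2\Big)^{1/2}\le CUh^{-d}\langle Kg,g\rangle_{\mathcal H}^{\gamma}\,\|g\|_{\mathcal H}^{1-2\gamma}.$$

Take $g=(I-K)^jg_0$ with $\|g_0\|_{\mathcal H}=1$. Then $\langle Kg,g\rangle_{\mathcal H}\le1/j$, so that $\|(I-K)^jv\|_{\mathcal H}\le CUh^{-d}j^{-\gamma}$.

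Finally, $(I-K)^jv=v-K\sum_{i<j}(I-K)^iv$ is holomorphic on $\mathcal T$ and bounded there by $\Lambda jU$. Apply Lemma A.1. □

**Lemma A.4.** *For $x\in\Omega$, the function $L(x,\cdot)$ is holomorphic on $\mathcal T$ and bounded there by $\Lambda k$. Also $\int_\Omega L(x,y)dy=1$ and*

$$\int_\Omega|L(x,y)|dy\le\Lambda,\qquad \sup_{y\in\Omega}|L(x,y)|\le\Lambda,\qquad \int_{\Omega\setminus B(x,R)}|L(x,y)|dy\le Cke^{-cR}.$$

*For every cube $Q$ with a sufficiently small fixed side,*

$$\int_{Q\cap\Omega}\int_\Omega L^2(x,y)\,dy\,dx\le C(\log2k)^d.\tag{A.6}$$

**Proof.** Write $L_k=G_kK=KG_k$, where $G_k=\sum_{j<k}(I-K)^j$. Then $L(x,y)=G_k[\varphi(\cdot-y)/b](x)$, which proves the first assertion. The integral equals one because $K1=1$. The two $L^1$ bounds follow from Lemma A.2, and the supremum bound then follows from Lemma A.1.

For (A.6), let $x_Q$ be the centre of $Q$. On $Q$, the function $x\mapsto\varphi(x-y)/b(x)$ is within $C2^{-N}\varphi(x_Q-y)$ of its Taylor polynomial of degree $N$. Let $P$ be the orthogonal projection of $L^2(Q\cap\Omega)$ onto the polynomials of that degree. Since $\|L_k\|_{\mathcal H}\le1$ and $\|G_k\|_{\mathcal H}\le k$, the Hilbert–Schmidt norms satisfy

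$$\|\mathbf 1_QL_k\|_{HS}\le\|P\mathbf 1_QL_k\|_{HS}+Ck\|(I-P)\mathbf 1_QK\|_{HS}\le CN^{d/2}+Ck2^{-N}.$$

Take $N=\lceil\log_22k\rceil$. □

### A.2. Proof of Proposition 1

**(i)** Let $\psi$ be a Schwartz function whose Fourier transform is supported in the unit ball and equals one near zero. Put $\lambda=\gamma\log k/(2\rho)$, and let $\theta_\lambda$ be the convolution of $\theta$ with $\lambda^d\psi(\lambda\,\cdot)$. By A3,

$$\|\theta-\theta_\lambda\|_\infty\le C(h/\lambda)^s .$$

The function $\theta_\lambda$ is bounded on $\mathbb R^d$ and entire of exponential type $\lambda$. Hence $|\theta_\lambda|\le Ce^{\rho\lambda}=Ck^{\gamma/2}$ on $\mathcal T$. Since $h^{-d}\le n$, Lemma A.3 gives

$$\|(I-K)^k\theta_\lambda\|_\infty\le\Lambda nk^{-\gamma/2}\le h^{s+1}$$

when $k\ge n^{A_1}$ and $A_1$ is large. To $\theta-\theta_\lambda$ we apply Lemma A.2 for the supremum norm, and $\|I-K\|_{\mathcal H}\le1$ for the $L^2$ norm.

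**(ii) and (iii).** Put $R=\log^2n$ and $\Sigma(x)=\int_\Omega L^2(x,y)dy$. By Lemma A.4, the part of $L(x,\cdot)$ outside $B(x,R)$ is negligible. Since $\int L(x,y)dy=1$, the Cauchy–Schwarz inequality gives $\Sigma(x)\ge cR^{-d}$. On $B(x,R)$ we have $p(y)/p(x)=1+o(1)$. Therefore, uniformly in $x$,

$$\operatorname{Var}W_k(hx)=\frac1m\int_\Omega\frac{L^2(x,y)}{p(y)}dy-\frac1n=\{1+o(1)\}\frac{\Sigma(x)}{m\,p(x)}.\tag{A.7}$$

Here $\Sigma(x)/m=\sigma_k^2(hx)$. The summands of $W_k$ are bounded by $\Lambda/m$, so Lyapunov's theorem proves (iii).

The symmetry $b(x)L(x,y)=b(y)L(y,x)$ and Lemma A.4 show that $L$ is Lipschitz in $x$, with a constant polynomial in $n$. Bernstein's inequality on a net of polynomial size then gives $E\|W_k\|_\infty^2\le\Lambda/m$. The bound for $\int fW_k$ follows from the $L^2$ boundedness of the adjoint of $L_k$.

By (A.7), it remains to prove that

$$h^d\int_\Omega p\,\Sigma=\{1+o(1)\}v_k.\tag{A.8}$$

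Let $K_0$ be convolution with $\varphi$ on $\mathbb R^d$. For $\|u\|_\infty\le1$, put $u_j=\mathbf 1_\Omega(I-K)^ju$. Then $u_{j+1}=(I-K_0)u_j+g_j$, where

$$g_j=K_0u_j-\mathbf 1_\Omega Ku_j,\qquad |g_j(y)|\le\Lambda e^{-c\operatorname{dist}(y,\Omega^c)}.$$

Suppose that $\operatorname{dist}(x,\Omega^c)\ge R$, and split each $g_j$ into its parts inside and outside $B(x,R/2)$. Lemma A.2 for $K_0$ shows that

$$u_k(x)-(I-K_0)^ku_0(x)=\sum_{j<k}(I-K_0)^{k-1-j}g_j(x)$$

is negligible. Thus $L(x,\cdot)$ and the kernel of $I-(I-K_0)^k$ differ negligibly in $L^1$. Both kernels are polynomially bounded, so Parseval's identity gives $\Sigma(x)=v_k+o(1)$.

Since $|\partial\mathcal S|=0$ and $Rh\to0$, the remaining points of $\Omega$ are covered by $o(h^{-d})$ cubes of fixed side. By (A.6), they contribute $o(v_k)$ to (A.8). As $h^d\int_\Omega p=1$, this proves (A.8). □

### A.3. Proof of Theorem 2

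**Step 1: replacement of the sample by a function.** Put $\ell=n^{-\delta/4}$, so that $\ell^{-d}\le m^{1/4}$. Partition $\Omega$ into the Voronoi cells $\Delta$ of a maximal $\ell$-separated set $\{y_\Delta\}\subset\Omega$. Each cell lies in $B(y_\Delta,\ell)$ and has measure at least $c\ell^d$.

Fix a large integer $D>s$. By (R) and Markov's inequality, polynomials $P$ of degree less than $D$ satisfy

$$\sup_\Delta|P|\le C|\Delta|^{-1}\int_\Delta|P|.\tag{A.9}$$

Let $\widehat p$ be the function which, on each cell, is the polynomial of degree less than $D$ with the same moments as $\pi_n$ up to that degree. It is used only in the proof.

By (A.9), an orthonormal polynomial basis on $\Delta$ is bounded by $C\ell^{-d/2}$. Taylor's formula and Bernstein's inequality for the coefficients therefore give

$$\|\widehat p-p\|_\infty\le C\eta_0,\qquad \eta_0=(h\ell)^s+(m\ell^d)^{-1/2}\log n,\tag{A.10}$$

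outside an event of negligible probability. Until the end of Step 4 we assume (A.10). Then $\widehat\theta=\log\widehat p$ is bounded and $\pi_n(\Delta)\le C|\Delta|$. Hence

$$\Big|\int_\Delta g\,d\pi_n-\int_\Delta g\,\widehat p\Big|\le C|\Delta|\inf_{\deg P<D}\sup_\Delta|g-P|.\tag{A.11}$$

Suppose that $j\le k$ and that $\|F_j\|_\infty\le C$ on $\Omega$. By (A.3), Lemma A.1 and Cauchy's estimate, $|\nabla F_j|\le\Lambda$ on a complex $\Lambda^{-1}$-neighbourhood of $\Omega$. Thus $F_j$ is bounded by a constant on a smaller neighbourhood of the same type.

It follows that $y\mapsto\varphi(x-y)e^{-F_j(y)}$ is within $C\varphi(x-y_\Delta)(\Lambda\ell)^D$ of its Taylor polynomial on $\Delta$. Summing (A.11) over the cells, and taking $D$ large, we obtain

$$\varphi*(e^{-F_j}\pi_n)/b=K(\widehat p\,e^{-F_j})+e_j,\qquad\|e_j\|_\infty\le n^{-A'-1}.\tag{A.12}$$

**Step 2: nonlinear stability.** Put $r_j=\widehat p\,e^{-F_j}-1$. Whenever (A.12) holds, (A.1) gives $(1+r_{j+1})(1+Kr_j+e_j)=1+r_j$. Equivalently,

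$$r_{j+1}=(I-K)r_j-g_j,\qquad g_j=r_{j+1}Kr_j+(1+r_{j+1})e_j.\tag{A.13}$$

We claim that, if $\|r_i\|_\infty\le\eta$ with $n^{-1/2}\le\eta\le n^{-c}$, then for $i\le j\le k$,

$$\|r_j\|_\infty\le\Lambda\eta,\qquad \widehat\theta-F_j=(I-K)^{j-i}(\widehat\theta-F_i)+O(\Lambda\eta^2).\tag{A.14}$$

Here and below, remainders are uniform on $\Omega$.

Let $\Lambda_0\ge1$ be the factor in Lemma A.2. We show by induction that

$$\|r_l\|_\infty\le2\Lambda_0\eta,\qquad\|Kr_l\|_\infty\le\frac{2\Lambda_0\eta}{l-i+1}.$$

This is clear for $l=i$. Suppose that it holds for $i\le l\le j$. Then $F_l$ is bounded, so (A.12) applies. Solving (A.13) for $r_{l+1}$ gives $\|r_{l+1}\|_\infty\le C\Lambda_0\eta$. Since $\|e_l\|_\infty\le\eta^2/k$, we get

$$\|g_l\|_\infty\le\frac{C\Lambda_0^2\eta^2}{l-i+1}.$$

Now

$$r_{j+1}=(I-K)^{j+1-i}r_i-\sum_{l=i}^j(I-K)^{j-l}g_l .$$

By Lemma A.2, the sum is $O(\Lambda_0^3\eta^2\log n)$. Its image under $K$ is at most

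$$C\Lambda_0^3\eta^2\sum_{l=i}^j\frac1{(j-l+1)(l-i+1)}\le\frac{C\Lambda_0^3\eta^2\log n}{j-i+2}.$$

Since $\Lambda_0^2\eta\log n\to0$, the induction closes. Finally, $\widehat\theta-F_j=\log(1+r_j)=r_j+O(r_j^2)$, which proves (A.14).

**Step 3: removal of the nonlinear error.** Put $s'=\min(s,1)$ and

$$\eta_1=h^{s'}+\eta_0,\qquad \eta_*=h^s+\eta_0 .$$

Both quantities lie between $n^{-1/2}$ and $n^{-c}$.

By (A.12), $F_1=\log(Ke^{\widehat\theta}+e_0)$. Also $|\widehat\theta(y)-\widehat\theta(x)|\le C\{(h|x-y|)^{s'}+\eta_0\}$. Expanding the exponential around $\widehat\theta(x)$ gives

$$\|r_1\|_\infty\le C\eta_1,\qquad F_1=K\widehat\theta+O(\eta_1^2).$$

By (A.14) with $i=1$ and Lemma A.2, for every $k$,

$$F_k=L_k\widehat\theta+O(\Lambda\eta_1^2),\qquad\|r_k\|_\infty\le\Lambda\eta_1.\tag{A.15}$$

We now improve this for large $k$. Suppose that $\|r_i\|_\infty\le\eta$, with $\eta$ as in Step 2, at some time $i\le n^\alpha$. By (A.3), $|F_i|\le Ci/h$ on $\mathcal T$.

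Lemma A.3 and Proposition 1(i) provide $\alpha'$, depending only on $\alpha,s,d,\varphi$, such that $j-i\ge n^{\alpha'}$ implies

$$\|(I-K)^{j-i}F_i\|_\infty\le n^{-1},\qquad\|(I-K)^{j-i}\widehat\theta\|_\infty\le\Lambda\eta_*.\tag{A.16}$$

In the second bound, we applied Lemma A.2 to $\widehat\theta-\theta$. Inserting (A.16) in (A.14) yields

$$\|r_j\|_\infty\le\Lambda(\eta^2+\eta_*).$$

Thus one block of corrections squares the error, until the level $\eta_*$ is reached. We start from $\eta_1\le2\eta_*^{s'/s}$. After $\lceil\log_2(s/s')\rceil$ blocks, we arrive at a time $i\le n^{\alpha_*}$ with $\|r_i\|_\infty\le\Lambda\eta_*$. The exponent $\alpha_*$ depends only on $s,d,\varphi$.

Apply (A.14) and (A.16) once more from this time $i$. For $k\ge n^A$, with $A$ large,

$$\widehat\theta-F_k=(I-K)^{k-i}\widehat\theta+O(\Lambda\eta_*^2).$$

The difference $(I-K)^{k-i}\widehat\theta-(I-K)^k\widehat\theta$ equals $(I-K)^{k-i}L_i\widehat\theta$. The function $L_i\widehat\theta=KG_i\widehat\theta$ is holomorphic and bounded by $\Lambda i$ on $\mathcal T$. By Lemma A.3, this difference is at most $n^{-1}$ after enlarging $A$. Consequently, for $k\ge n^A$,

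$$F_k=L_k\widehat\theta+O(\Lambda\eta_*^2),\qquad\|r_k\|_\infty\le\Lambda\eta_*.\tag{A.17}$$

**Step 4: return to the sample.** We have $\widehat\theta=\theta+\widehat p/p-1+O(\eta_0^2)$. Fix $x\in\Omega$ and put $D'=D-\lceil s\rceil$.

On each cell, $1/p$ is within $C(h\ell)^s$ of a polynomial of degree less than $\lceil s\rceil$. By Lemma A.4, $L(x,\cdot)$ is within $\Lambda k\ell^{D'}$ of a polynomial of degree less than $D'$. Apply (A.11) to the product $L(x,\cdot)/p$. Using (A.9) and summing over the cells, we get

$$\Big|\int\frac{L(x,\cdot)}{p}\,d\pi_n-L_k(\widehat p/p)(x)\Big|\le C(h\ell)^s\int_\Omega|L(x,y)|dy+\Lambda h^{-d}k\ell^{D'}.$$

For large $D$, the right side is at most $\Lambda(h\ell)^s+n^{-1}$.

Let $\eta=\eta_*$ if $k\ge n^A$, and $\eta=\eta_1$ otherwise. Put $Z=\log(\widehat f_k/f)$. In the original coordinates, (A.15) and (A.17) give

$$Z=Y_k+O\big(\Lambda\{(h\ell)^s+\eta^2\}\big),\qquad\|Z\|_\infty\le\Lambda\eta .$$

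Since $\widetilde f_k=fe^Z/\int fe^Z$, it follows that

$$\|\widetilde f_k-f\|_\infty=o(1),\qquad\|\mathcal R_k\|_\infty\le\Lambda\{(h\ell)^s+\eta^2\}.$$

Because $\ell=n^{-\delta/4}$ and $(m\ell^d)^{-1}\le m^{-3/4}$, this is the asserted bound on the event (A.10).

**Step 5: the exceptional event.** By (A.3), $\widehat f_k$ varies by at most a constant factor on balls of radius $h/k$ in the original coordinates. Assumption A1 then gives $\widetilde f_k\le C(k/h)^d$ for every sample. By Lemmas A.2 and A.4, $Y_k$ is polynomially bounded as well. The complement of (A.10) therefore contributes negligibly to $E\|\mathcal R_k\|_\infty^2$. □

### A.4. Proof of Theorem 4

The operator $K$ is a tensor product, and $\theta(x)=hx_1+\text{const}$ on $\Omega$. The bias can therefore be computed in one dimension, on $[0,T]$ with $T=1/h$. Put

$$\Phi(z)=\frac{e^z}{1+e^z},\qquad \Psi(z)=\log(1+e^z)-z\Phi(z).$$

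For real $x$, $\Psi(x)=\int_x^\infty t\varphi(t)dt$. With $\iota(x)=x$, we have

$$g:=(I-K)\iota=\{\Psi(\cdot-T)-\Psi\}/b .$$

The $L^1$ and $L^2$ norms of $g$ are bounded uniformly in $T$. Let $u=\sum_{j<k-1}(I-K)^jg$, so that $\|u\|_2\le Ck$. Then $b\,(I-K)^k\iota$ is the restriction to $[0,T]$ of

$$J(z)=\Psi(z-T)-\Psi(z)-\int_0^T\varphi(z-t)u(t)\,dt .$$

This function is holomorphic on the connected open set

$$\mathcal D=\{|\operatorname{Im}z|<\pi\}\cup\{\operatorname{Re}z<0\}.$$

On each compact subset of $\mathcal D$, we have $|J|\le Ck$ uniformly in $T$.

The kernel $\varphi$ has period $2\pi i$, whereas $\Psi(z+2\pi i)=\Psi(z)-2\pi i\,\Phi(z)$ for $\operatorname{Re}z<0$. Hence, whatever $u$ is,

$$|J(-1+2\pi i)-J(-1)|=2\pi\{\Phi(-1)-\Phi(-1-T)\}\ge c.\tag{A.18}$$

Let $\varepsilon=\|J\|_{L^2(0,1)}\le Ck$. The argument for (A.4) gives $|J|\le C(\varepsilon k)^{1/2}$ on a fixed small disc around $1/2$. Apply Hadamard's three circles theorem along fixed chains of discs in $\mathcal D$ leading to $-1$ and to $-1+2\pi i$. This bounds both values in (A.18) by $C\varepsilon^\beta k^{1-\beta}$, for some absolute $\beta\in(0,1)$.

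Thus $\varepsilon^2\ge ck^{-C_1}$, with $C_1=2(1-\beta)/\beta$. In the original coordinates,

$$\|B_k\|_2^2\ge ch^3k^{-C_1}\ge ch^{7/2}.$$

By self-adjointness and Lemma A.2, $(I-K)^{k-1}$ has norm at most $\Lambda$ on $L^1$. Hence $|\int fB_k|\le\Lambda h^2$. Since $W_k$ is centred and $v_k\ge v_1$, Proposition 1(ii) gives

$$E\Big\|f\Big(Y_k-\int fY_k\Big)\Big\|_2^2\ge c\{h^3k^{-C_1}+(nh^d)^{-1}\}.$$

Theorem 2 with $s=2$ gives $E\|\mathcal R_k\|_\infty^2\le\Lambda h^4+o((nh^d)^{-1})$, which is of smaller order. This proves the first assertion. The second follows from $h^3+(nh^d)^{-1}\ge n^{-3/(d+3)}$. □
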